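# A Short Proof of False Discovery Control for the Paired Test of Matrix Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye, Xia and Li (2019) proposed a multiple test for changes in a partial correlation network between paired matrix-normal samples. Their main theorem states that its false discovery rate and proportion are asymptotically the nominal level times the fraction of true nulls. In this article we give a short, self-contained proof. The null statistics are close to Gaussian quadratic forms whose correlation matrix has bounded norm. One Fourier integral and Mehler's formula then control the number of false rejections, with no truncation, coupling theorem or classification of pairs of edges. The theorem as printed needs two corrections, and we show by counterexample that neither can be omitted. The first is a lower bound on the variances, which the original proof uses implicitly. The second concerns temporal covariance estimators other than the banded one that the test adopts, and only when time points far outnumber subjects.

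**Keywords:** False discovery rate; Gaussian quadratic form; Matrix-variate normal distribution; Mehler's formula; Partial correlation.

## 1 Introduction

A brain connectivity study often records a region-by-time matrix for each subject before and after an event, and asks which partial correlations between regions have changed. Ye, Xia and Li (2019), henceforth YXL, built a test that accounts for the dependence between the two recordings. Their Theorem 1 gives the limit of its false discovery rate (FDR) and false discovery proportion (FDP).

Their proof reduces the problem to Xia and Li (2019), using lemmas from Cai, Liu and Xia (2013), Xia, Cai and Cai (2015) and Xia and Li (2017). The scheme goes back to Liu (2013). Its hard step is a law of large numbers for the false rejections, uniform up to thresholds at which only about $(\log\log p)^{1/2}$ of them are expected. For this step one truncates the summands and applies the Gaussian approximation of Zaitsev (1987). One then sorts pairs of edges by the dependence among their four endpoints, and bounds a bivariate tail for each class.

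In this article we replace that step by three observations.

1. The leading terms of the null statistics have a correlation matrix of bounded operator norm, whatever the dependence between the samples.
2. After a negligible Gaussian noise is added, any two of these terms have a Gaussian density up to a small *relative* error, however strongly they are correlated.
3. For a Gaussian pair, the covariance of the two exceedance indicators is at most the squared correlation times the exceedance probability.

All pairs of edges are therefore handled by one inequality.

The ingredients have precedents. The second observation combines Gaussian smoothing with the saddlepoint method (Daniels, 1954). The third is the Hermite rank two case of a classical inequality (see Arcones, 1994). Mehler's formula was applied to exactly Gaussian test statistics by Schwartzman and Lin (2011) and Delattre and Roquain (2016), and with a geometric grid of thresholds by Shang and Guo (2026). The expansion of the bias-corrected estimator and the reduction to a law of large numbers follow Liu (2013). The variance formula and its estimation rate are due to YXL. We reprove all of these steps. Beyond textbook probability, we use only a singular value bound for Gaussian matrices, and only when the temporal covariance is estimated.

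Section 2 defines the test, and Section 3 states the results. Section 4 gives the two counterexamples. The conditions, lemmas and proofs are in the appendix.

## 2 Paired test

### 2.1 Problem formulation

We observe $n$ independent copies $(X_k^{(1)},X_k^{(2)})$ of a centered Gaussian pair of $p\times q$ matrices, with
$$
\operatorname{cov}(X^{(t)}_{k,i,l},X^{(t)}_{k,j,l'})=(\Sigma_{S_t})_{ij}(\Sigma_{T_t})_{ll'},\qquad
\operatorname{cov}(X^{(1)}_{k,i,l},X^{(2)}_{k,j,l'})=(\Sigma_{S_{1,2}})_{ij}(\Sigma_{T_{1,2}})_{ll'}.
$$
Put $N=nq$ and $P=\Sigma_{T_1}^{-1/2}\Sigma_{T_{1,2}}\Sigma_{T_2}^{-1/2}$. We drop the index $t$ in statements that hold for each sample. Let $\Omega_S=\Sigma_S^{-1}=(\omega_{ij})$ and $\rho_{ij}=\omega_{ij}/(\omega_{ii}\omega_{jj})^{1/2}$. There are $\ell=p(p-1)/2$ null hypotheses $\rho^{(1)}_{ij}=\rho^{(2)}_{ij}$, $i<j$. The true ones form a set $\mathcal H_0$ of size $\ell_0$.

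We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The positive constants $C$ and $c'$ may change from line to line.

### 2.2 Test statistic

Let $Y=(X_1\Sigma_T^{-1/2},\dots,X_n\Sigma_T^{-1/2})$, a $p\times N$ matrix with independent $\mathcal N(0,\Sigma_S)$ columns. Form $\hat Y$ in the same way from an estimator $\hat\Sigma_T$, and subtract from each row its mean. When $\Sigma_T$ is known, $\hat\Sigma_T=\Sigma_T$. Put $S=YY^\top/N$ and $\hat S=\hat Y\hat Y^\top/N$.

Let $\beta_i$ be the population coefficient in the regression of row $i$ of $Y$ on the other rows. The vector $\gamma_i=\Omega_Se_i/\omega_{ii}=(\gamma_{i,j})_{j\le p}$ has $1$ in position $i$ and $-\beta_i$ elsewhere. Define $\hat\gamma_i$ likewise from an estimator $\hat\beta_i$. With $r_{ij}=\gamma_i^\top\Sigma_S\gamma_j$,
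$$
\Sigma_S\gamma_i=r_{ii}e_i,\qquad r_{ii}\gamma_{j,i}=r_{ij}=\rho_{ij}(r_{ii}r_{jj})^{1/2}.\tag{1}
$$
The residual covariances are $\tilde r_{ij}=\hat\gamma_i^\top\hat S\hat\gamma_j$. For $i<j$, the statistic of YXL is
$$
W_{ij}=\frac{\hat\rho^{(1)}_{ij}-\hat\rho^{(2)}_{ij}}{\hat\Theta_{ij}^{1/2}},\qquad
\hat\rho_{ij}=\frac{-\tilde r_{ij}+\tilde r_{ii}\hat\gamma_{j,i}+\tilde r_{jj}\hat\gamma_{i,j}}{(\tilde r_{ii}\tilde r_{jj})^{1/2}},\tag{2}
$$
where $\hat\Theta_{ij}$ is defined next.

### 2.3 Variance correction

Let $x_i=Y^\top\gamma_i/r_{ii}^{1/2}$ and $\hat x_i=\hat Y^\top\hat\gamma_i/\tilde r_{ii}^{1/2}$ be the standardized errors and residuals. Define
$$
K_{ij}=x_i^\top x_j/N-\rho_{ij},\qquad \Theta_{ij}=\operatorname{var}(K^{(1)}_{ij}-K^{(2)}_{ij}),\qquad \varrho_{ij}=\mathbb E\,x_i^{(1)\top}x_j^{(2)}/N.
$$
The cross-covariance matrix of $x_i^{(1)}$ and $x_j^{(2)}$ is a multiple of $I_n\otimes P$. Taking traces shows that the multiple is $q\varrho_{ij}/\operatorname{tr}P$. The formula for Gaussian fourth moments therefore gives
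$$
N\Theta_{ij}=\sum_{t=1}^2\Big\{1+(\gamma^{(t)}_{j,i})^2\,\frac{r^{(t)}_{ii}}{r^{(t)}_{jj}}\Big\}-2\kappa(P)(\varrho_{ii}\varrho_{jj}+\varrho_{ij}\varrho_{ji}),\qquad \kappa(P)=\frac{q\|P\|_F^2}{(\operatorname{tr}P)^2}.\tag{3}
$$
The estimator $\hat\Theta_{ij}$ substitutes $\hat\gamma$, $\tilde r$ and $\hat\varrho_{ij}=\hat x_i^{(1)\top}\hat x_j^{(2)}/N$ in (3). An unknown $P$ is replaced by $\hat P$, the sample cross-covariance of the $np$ pairs of corresponding rows of $X_k^{(1)}\hat\Sigma_{T_1}^{-1/2}$ and $X_k^{(2)}\hat\Sigma_{T_2}^{-1/2}$.

### 2.4 Multiple testing

Let $G(h)=2\{1-\Phi(h)\}$. Let $R(h)$ count the pairs with $|W_{ij}|\ge h$, and let $R_0(h)$ count those of them in $\mathcal H_0$. For a fixed $\alpha\in(0,1)$, the test rejects when $|W_{ij}|\ge\hat h$, where
$$
\hat h=\inf\big\{0\le h\le2(\log p)^{1/2}:\ \ell G(h)\le\alpha\,(R(h)\vee1)\big\}.\tag{4}
$$
If the set is empty, $\hat h=2(\log p)^{1/2}$. Finally, $\mathrm{FDP}=R_0(\hat h)/(R(\hat h)\vee1)$ and $\mathrm{FDR}=\mathbb E(\mathrm{FDP})$.

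## 3 Theory

As in the theorem of YXL, we assume throughout that $N,p\to\infty$ with $p\le\tilde c_1N^{\tilde c_2}$. Appendix A lists their conditions (A1)–(A7) and the two corrections, (A0) and (A8). In the *known case*, the temporal covariances are known and (A5) holds. In the *unknown case*, they are estimated and (A6)–(A7) hold.

The first two propositions reduce $W_{ij}$ to a quadratic form.

**Proposition 1.** *Under (A1) and (A3), in either case, $\max_{i<j}N|\hat\Theta_{ij}-\Theta_{ij}|=o_p(1/\log p)$.*

**Proposition 2.** *Assume (A1), and in the unknown case also (A8). Then, uniformly in $i<j$,*
$$
\hat\rho_{ij}=\rho_{ij}-K_{ij}+\tfrac12\rho_{ij}(K_{ii}+K_{jj})+o_p\{(N\log p)^{-1/2}\}.
$$

The third proposition carries the simplification. A *quadratic form with matrix $A$* means $z^\top Az-\operatorname{tr}A$, with $z$ standard Gaussian and $A$ symmetric.

**Proposition 3.** *Let $V_1,\dots,V_m$, $m\le p^2$, be quadratic forms of variance one in the same Gaussian vector. Suppose that their matrices have operator norm at most $CN^{-1/2}$, and that their correlation matrix has operator norm at most $C$. Let $\max_j|W_j-V_j|=o_p\{(\log p)^{-1/2}\}$. Then, for any $\mu_0\to\infty$ with $\mu_0\le m$,*
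$$
\sup_{h\ge0:\ mG(h)\ge\mu_0}\left|\frac{\#\{j:|W_j|\ge h\}}{mG(h)}-1\right|\overset{p}{\longrightarrow}0.
$$

**Theorem 1.** *Suppose that $\ell_0\ge\tilde c_0p^2$ and that (A0)–(A4) hold. In the known case, and in the unknown case under (A8),*
$$
\frac{\mathrm{FDR}}{\alpha\ell_0/\ell}\to1,\qquad \frac{\mathrm{FDP}}{\alpha\ell_0/\ell}\overset{p}{\longrightarrow}1.
$$

We make three remarks on how this compares with the printed theorem.

First, (A0) says that $N\Theta_{ij}$ is bounded away from zero. YXL do not list it, but their proof treats a constant depending on $N\Theta_{ij}$ as bounded. It holds whenever the smallest eigenvalue of the joint covariance of the two samples is bounded away from zero.

Second, (A8) holds automatically for the banded estimator that YXL adopt, with any data-driven bandwidth, and for the sample covariance. It also holds for every estimator satisfying (A7) when $q=O(n\log p)$. In these cases (A0) is the only addition. For other estimators and larger $q$, (A8) asks for a rate that (A7) need not supply, and the printed statement is false in general. We do not decide whether that rate can be waived for adaptive thresholding or CLIME, the two alternatives that YXL mention.

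Third, the proof uses (A4) only through $|\mathcal S(\eta)|\to\infty$. The rate $(\log\log p)^{1/2}$ is not needed.

## 4 Counterexamples

In both examples $p=q=n^2$, $\Sigma_{T_1}=\Sigma_{T_2}=\Sigma_{T_{1,2}}=I$, $\Sigma_{S_1}=I$ and $\hat\beta_i=\beta_i$. The matrix $\Sigma_{S_2}$ is the identity, except that entries $(2r-1,2r)$ and $(2r,2r-1)$ equal $\theta\in(0,1/2]$ for $r\le m=\lceil\log\log p\rceil$. There are thus exactly $m$ false nulls, and (A2), (A3), (A5) and (A6) hold.

### 4.1 Condition (A0) cannot be omitted

Treat the temporal covariances as known. With $X'$ an independent copy of $X^{(1)}$, let
$$
X^{(2)}=\Sigma_{S_2}^{1/2}\{(1-\theta^2)X^{(1)}+(2\theta^2-\theta^4)^{1/2}X'\}.
$$
The joint law is nonsingular and satisfies (A1). The standardized errors of the two samples differ entrywise by Gaussian variables of size $O(\theta)$, so $N\Theta_{ij}=O(\theta^2)$. Each false null has $|\rho^{(1)}_{ij}-\rho^{(2)}_{ij}|=\theta\ge c'(N\Theta_{ij})^{1/2}$, which gives (A4).

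Fix $n$ and let $\theta\to0$. Every numerator $\hat\rho^{(1)}_{ij}-\hat\rho^{(2)}_{ij}$ tends to zero. By (3), $N\hat\Theta_{ij}\to-2c_{ij}^2$, where $c_{ij}$ is the sample correlation of rows $i$ and $j$ of $Y^{(1)}$ and is almost surely nonzero.

Hence, if $\theta=\theta_n$ decreases fast enough, every $\hat\Theta_{ij}$ is negative with probability tending to one, and $W_{ij}$ is not real. Using $|\hat\Theta_{ij}|$ does not help. Then $\max|W_{ij}|\to0$ in probability while $\hat h\ge G^{-1}(\alpha)$, so $\mathrm{FDP}\to0$.

### 4.2 Condition (A8) cannot be omitted

Take $\theta=1/2$ and $\Sigma_{S_{1,2}}=I/2$, so that (A0)–(A4) hold. Choose $m^2$ disjoint pairs $(i_r,j_r)$ of indices above $2m$. Let $Q_r$ be the symmetric part of $n^{-1}\sum_kX_k^{(1)\top}e_{i_r}e_{j_r}^\top X_k^{(1)}$. With signs taken entrywise, set
$$
\hat\Sigma_{T_2}=I,\qquad \hat\Sigma_{T_1}^{-1/2}=I+D,\qquad D=n^{-2.9}\sum_r\operatorname{sgn}(\operatorname{tr}Q_r)\operatorname{sgn}(Q_r).
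$$
Changing the sign of one row in all the $X_k^{(1)}$ leaves $D$ unchanged. Each column of $X_k^{(1)}(I+D)$ therefore has diagonal covariance, and $s_{p,q}=2$ in (A7). That condition asks for an entrywise error $o\{n^{-2.75}(\log n)^{-3/4}\}$, so it holds.

Since $\|D\|^2\le m^4n^{-1.8}=o(N^{-1/2})$, we have, uniformly in $r$,
$$
\hat S^{(1)}_{i_rj_r}=2\langle D,Q_r\rangle/q+O_p\{n^{-1.5}(\log n)^{1/2}\}.
$$
The sum of absolute entries $\langle\operatorname{sgn}Q_r,Q_r\rangle$ has mean at least $c'q^2/\sqrt n$. Its variance is $O(q^3/n)$, because entries with no common index are independent. For $r'\ne r$, independence gives $\mathbb E\langle\operatorname{sgn}Q_{r'},Q_r\rangle^2=O(q^2/n)$. By Chebyshev's inequality, $\min_r|\hat S^{(1)}_{i_rj_r}|\ge c'n^{-1.4}$ with probability tending to one.

At these pairs $\hat\rho^{(1)}_{ij}=-\hat S^{(1)}_{ij}\{1+o_p(1)\}$ and $\hat\rho^{(2)}_{ij}=O_p\{n^{-1.5}(\log n)^{1/2}\}$. Proposition 1, which does not use (A8), now gives $|W_{i_rj_r}|\ge c'n^{0.1}$. All $m^2$ of these true nulls are rejected, so $\mathrm{FDP}\ge m^2/(m^2+m)\to1$ with probability tending to one.

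# Appendix

## A Regularity conditions

Let $L=\log\max(p,q,n)$ and $a=\operatorname{tr}(\Sigma_{S_{1,2}})/p$. The conditions of YXL are the following.

**(A1)** The eigenvalues of $\Sigma_{S_t}$ and $\Sigma_{T_t}$ lie in $[c_0^{-1},c_0]$. Also $\|aP\|\le c_1$, $\|\Sigma_{S_{1,2}}\|\,|\operatorname{tr}P|/q\le c_1$ and $|\operatorname{tr}(aP)|/q\ge c_2>0$.

**(A2)** For some $\tau>0$, the set $A_\tau=\{(i,j):i<j,\ |\omega^{(t)}_{ij}|\ge(\log p)^{-2-\tau},\ t=1,2\}$ satisfies $|A_\tau\cap\mathcal H_0|=o(p^\nu)$ for every $\nu>0$.

**(A3)** $\log p=o(N^{1/5})$ and $q=o\{np/(\log p)^2\}$.

**(A4)** For some $\eta,\eta'>0$, the set $\mathcal S(\eta)$ of pairs with $|\rho^{(1)}_{ij}-\rho^{(2)}_{ij}|/\Theta_{ij}^{1/2}\ge(\log p)^{1/2+\eta}$ has size at least $[1/\{(8\pi)^{1/2}\alpha\}+\eta'](\log\log p)^{1/2}$.

**(A5), (A6)** In the known and the unknown case respectively, $\max_i\|\hat\beta_i-\beta_i\|_1=o_p(1/L)$ and $\max_i\|\hat\beta_i-\beta_i\|=o_p\{(N\log p)^{-1/4}\}$.

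**(A7)** For a constant $c>0$, $\|\hat\Sigma_{T}^{-1/2}-c\Sigma_{T}^{-1/2}\|_{\max}=o_p\{\min_t\min(r_t^{(1)},r_t^{(2)})\}$, where
$$
r_t^{(1)}=\frac{(s_{p,q}L^{3/2})^{-1}}{q\|\Omega_{S_t}\|_{L_1}^2},\qquad r_t^{(2)}=\frac{(Ns_{p,q}^2L^2\log p)^{-1/4}}{q\|\Omega_{S_t}\|_{L_1}^2}.
$$
Here $\|\cdot\|_{L_1}$ is the largest absolute column sum. The number $s_{p,q}\ge1$ is the largest count of positions in one row at which $\Omega_{S_t}$, or the inverse covariance of a given column of $X_k^{(t)}\hat\Sigma_{T_t}^{-1/2}$, is nonzero.

Two misprints are corrected above. The printed (A6) has an undefined $\beta_{i,l}$, which the proofs of YXL treat as $\beta_i$. The printed (A7) defines $r^{(2)}$ but repeats $r^{(1)}$ in the minimum.

The added conditions are as follows.

**(A0)** $\min_{i<j}N\Theta_{ij}\ge c_3>0$.

**(A8)** For each sample, at least one of the following holds.

- (i) $\|\hat\Sigma_T^{-1/2}-c\Sigma_T^{-1/2}\|_F=o_p\{(q\log p)^{-1/2}\}$.
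- (ii) $\hat\Sigma_T=B_{\hat b}(T)$ is the banded estimator (Bickel and Levina, 2008). Here $T=(np)^{-1}\sum_kX_k^\top X_k$, the map $B_b$ sets the entries with $|l-l'|>b$ to zero, and $\hat b\in\{0,\dots,q-1\}$ may depend on the data in any way.

To check the first remark after Theorem 1, view $K^{(1)}_{ij}-K^{(2)}_{ij}$ as $w^\top Aw$ plus a constant, where $w$ lists the entries of $Y^{(1)}$ and $Y^{(2)}$. Then $\|A\|_F^2\ge c'/N$, and $\operatorname{var}(w^\top Aw)\ge2\lambda_{\min}^2(\operatorname{cov}w)\|A\|_F^2$.

We use three scales:
$$
\lambda=(\log p/N)^{1/2},\qquad \varepsilon=\lambda/\log p,\qquad \delta=(\varepsilon/\log p)^{1/2}.
$$
Since $\log p=O(\log N)$, we have $\lambda^2=o(\varepsilon)$, and each scale is smaller than any negative power of $\log N$. Of (A7) we need only the consequence
$$
\|\hat\Sigma_T^{-1/2}-c\Sigma_T^{-1/2}\|_F=o_p(\delta).\tag{5}
$$
As $\delta^2q\log p=\{q/(n\log p)\}^{1/2}$, this implies (A8)(i) when $q=O(n\log p)$.

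## B Technical lemmas

**Lemma 1.** *Let $\zeta$ be a quadratic form with matrix $A$.*

*(i) If $A$ is complex symmetric and $\|A\|\le1/4$, then $\mathbb Ee^\zeta=\exp\{\operatorname{tr}A^2+O(\|A\|\|A\|_F^2)\}$.*

*(ii) If $A$ is real, then $\operatorname{var}\zeta=2\|A\|_F^2$ and $\mathbb P\{|\zeta|>C(\|A\|_F\sqrt x+\|A\|x)\}\le2e^{-x}$ for $x>0$.*

*(iii) Let $x,y\in\mathbb R^m$ be centered and jointly Gaussian, each with covariance of bounded norm. Then $(x^\top y-\mathbb Ex^\top y)/m$ is a quadratic form with $\|A\|\le C/m$ and $\|A\|_F\le C/\sqrt m$. If $\log(2k)\le m$, the largest absolute value of $k$ such forms is $O_p[\{\log(2k)/m\}^{1/2}]$.*

*Proof.* For real $A$ with $\|A\|<1/2$, diagonalization gives $\mathbb Ee^\zeta=\exp\{\sum_{k\ge2}2^{k-1}\operatorname{tr}(A^k)/k\}$. Both sides are holomorphic on $\|A\|<1/2$, so the identity extends to complex $A$. The bound $|\operatorname{tr}A^k|\le\|A\|^{k-2}\|A\|_F^2$ gives (i), and Chernoff's bound gives (ii).

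For (iii), write $x=Bz$ and $y=B'z$ with $\|B\|,\|B'\|\le C$. Then $A$ is the symmetric part of $B^\top B'/m$, and $B^\top B'$ has rank at most $m$. Apply (ii) and a union bound. ∎

Multiplying $\hat\Sigma_T$ by a positive scalar, with $\hat\beta_i$ held fixed, does not change $W_{ij}$. In forming $\hat Y$ we may therefore normalize $I+\Delta\propto\Sigma_T^{1/2}\hat\Sigma_T^{-1/2}$ by $\|I+\Delta\|_F^2=q$. Rescaling a matrix to the Frobenius norm of $I$ at most doubles its Frobenius distance from $I$. Hence, by (5),
$$
\hat Y=YJ(I-\mathbf 1\mathbf 1^\top/N),\qquad J=I_n\otimes(I+\Delta),\qquad\|\Delta\|_F=o_p(\delta),\tag{6}
$$
with $\Delta=0$ in the known case. The vectors in $\mathcal U=\{e_i,\gamma_i:i\le p\}$ have bounded norm. Lemma 1(iii) and the Gaussian tail bound give, uniformly in $u,v\in\mathcal U$,
$$
u^\top(S-\Sigma_S)v=O_p(\lambda),\qquad u^\top Y\mathbf 1/N=O_p(\lambda).\tag{7}
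$$

The next lemma is needed only in the unknown case. Write $X_k=\Sigma_S^{1/2}Z_k\Sigma_T^{1/2}$ with $Z_k$ standard Gaussian. For a symmetric $p\times p$ matrix $H$, put
$$
Q(H)=n^{-1}\sum_kZ_k^\top HZ_k-(\operatorname{tr}H)I_q.
$$

**Lemma 2.** *If $H$ has bounded norm and rank at most four, then with probability at least $1-8p^{-3}$,*
$$
\|Q(H)\|_F\le C\{q+(q\log p)^{1/2}\}/\sqrt n.
$$

*Proof.* By the spectral theorem it suffices to treat $H=ww^\top$ with $\|w\|=1$. Then $Q(H)=A^\top A/n-I$, with $A$ an $n\times q$ standard Gaussian matrix. By Davidson and Szarek (2001, Theorem II.13), with probability at least $1-2e^{-x^2/2}$, all $n\wedge q$ singular values of $A$ lie within $\sqrt{n\wedge q}+x$ of $\sqrt{n\vee q}$.

Take $x^2=6\log p$, which is eventually below $n\vee q$. If $q\le n$, then $\|Q(H)\|_F\le\sqrt q\,\|Q(H)\|\le C\sqrt q(\sqrt q+x)/\sqrt n$. If $q>n$, then $\|Q(H)\|_F\le\|A\|^2/\sqrt n+\sqrt q\le Cq/\sqrt n$. ∎

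**Lemma 3.** *Under the conditions of Proposition 2, $u^\top(\hat S-S)v=o_p(\varepsilon)$ uniformly in $u,v\in\mathcal U$.*

*Proof.* We have $\hat S=YJJ^\top Y^\top/N-\bar y\bar y^\top$ with $\bar y=YJ\mathbf 1/N$. By (6) and (7), $u^\top\bar y=O_p(\lambda+\delta)=o_p(\varepsilon^{1/2})$. This settles the known case.

In general, $E=(I+\Delta)(I+\Delta)^\top-I$ has trace zero. Thus
$$
u^\top(\hat S-S)v=\langle E,Q(H)\rangle/q+o_p(\varepsilon),
$$
where $H$ is the symmetric part of $\Sigma_S^{1/2}uv^\top\Sigma_S^{1/2}$. There are at most $4p^2$ such $H$, so Lemma 2 applies to all of them at once. By the Cauchy–Schwarz inequality,
$$
\langle E,Q(H)\rangle/q=O_p\big[\varepsilon\|\Delta\|_F\{(q\log p)^{1/2}+\log p\}\big].
$$
This is $o_p(\varepsilon)$ under (A8)(i). It remains to treat (A8)(ii) with $q>n$.

We first show that (5) restricts the dimensions. With $\Sigma_*=c^{-2}\Sigma_T$, it gives $\|\hat\Sigma_T-\Sigma_*\|_F=o_p(\delta)$. Banding preserves the diagonal of $T$. Each $T_{ll}$ is an average of $np$ independent $\chi^2_1$ variables multiplied by weights in $[c_0^{-2},c_0^2]$. By the central limit theorem, for a small $c'$,
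$$
\mathbb P\{|T_{ll}-(\Sigma_*)_{ll}|<c'(np)^{-1/2}\}\le1/4\quad\text{for every }l.
$$
By Markov's inequality, with probability at least $1/2$, at least half of the diagonal errors are $c'(np)^{-1/2}$ or more. Hence $q/(np)=o(\delta^2)$. Since $n<q$, it follows that
$$
q\log p/(np)=o(\varepsilon),\qquad q\log p/p=o(n\varepsilon)=o(1).\tag{8}
$$

Next we remove from $T$ its dependence on $Q(H)$. Let $\Pi$ be the orthogonal projection onto $\ker H$. Since $T=\mathbb ET+p^{-1}\Sigma_T^{1/2}Q(\Sigma_S)\Sigma_T^{1/2}$, we set
$$
T'=\mathbb ET+p^{-1}\Sigma_T^{1/2}Q(\Pi\Sigma_S\Pi)\Sigma_T^{1/2}.
$$
The matrix $T'$ is a function of the $\Pi Z_k$, and $Q(H)$ is a function of the $(I-\Pi)Z_k$, so the two are independent. As $\Sigma_S-\Pi\Sigma_S\Pi$ has rank at most four, Lemma 2 and (8) give, uniformly in $H$,
$$
\|T-T'\|_F=O_p\{qp^{-1}(\log p/n)^{1/2}\}=o_p(\delta).
$$

Now $E=\mathcal E(\hat\Sigma_T)$, where $\mathcal E(A)=qM/\operatorname{tr}M-I$ and $M=\Sigma_T^{1/2}A^{-1}\Sigma_T^{1/2}$. The map $\mathcal E$ vanishes at $\Sigma_*$. It is $C$-Lipschitz in Frobenius norm on the ball $\|A-\Sigma_*\|_F\le\delta$, because $A$ is well conditioned there and $|\operatorname{tr}(\cdot)|\le\sqrt q\|\cdot\|_F$.

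Let $E'_b=\mathcal E(B_b(T'))$ if $B_b(T')$ lies in this ball, and $E'_b=0$ otherwise. Banding contracts the Frobenius norm, so with probability tending to one $\|E-E'_{\hat b}\|_F\le C\|T-T'\|_F$ for all $H$. By Lemma 2 and (8),
$$
\langle E-E'_{\hat b},Q(H)\rangle/q=O_p\{q\log p/(np)\}=o_p(\varepsilon).
$$
Given $T'$, the variable $\langle E'_b,Q(H)\rangle$ is a quadratic form whose matrix has Frobenius norm at most $C\delta/\sqrt n$. Lemma 1(ii) and a union bound over $b$ and $H$ give
$$
\max_{b,H}|\langle E'_b,Q(H)\rangle|/q=O_p\{\delta\log N/(q\sqrt n)\}=o_p(\varepsilon).\qquad∎
$$

## C Proofs

Write $d_i=\hat\gamma_i-\gamma_i$. By (A5) or (A6), $\|d_i\|^2=o_p(\varepsilon)$ and $\lambda\|d_i\|_1=o_p(\varepsilon)$. All bounds below are uniform in the indices.

### C.1 Proof of Proposition 1

By (7), $d_i^\top Sd_i\le c_0\|d_i\|^2+O_p(\lambda)\|d_i\|_1^2=o_p(\varepsilon)$. By (6),
$$
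N^{-1/2}\|\hat Y^\top\hat\gamma_i-Y^\top\gamma_i\|\le\|J\|(d_i^\top Sd_i)^{1/2}+\|\Delta\|(\gamma_i^\top S\gamma_i)^{1/2}+|\gamma_i^\top Y\mathbf 1|/N=o_p(\varepsilon^{1/2}).
$$
The Cauchy–Schwarz inequality and Lemma 1(iii) then show that $\tilde r_{ii}-r_{ii}$ and $\hat\varrho_{ij}-\varrho_{ij}$ are $o_p(\varepsilon^{1/2})$. The same holds for $\hat\gamma_{j,i}-\gamma_{j,i}$. In (3), $|\varrho_{ij}|\le1$, $r_{ii}\in[c_0^{-1},c_0]$, $|\gamma_{j,i}|\le c_0^2$ and $\kappa(P)\le(c_1/c_2)^2$. This proves the known case.

In the unknown case we also need $\kappa(\hat P)-\kappa(P)=o_p(1/\log p)$. As $\kappa$ is scale invariant, we may take $\hat P=(I+\Delta_1)^\top\tilde P(I+\Delta_2)$, where $\tilde P$ is computed from the exactly whitened rows. Before centering, $\tilde P$ has mean $aP$, and its entries have variance $O\{1/(np)\}$ by Lemma 1(iii). Centering changes it by $O_p\{q/(np)\}$ in Frobenius norm. By (A3),
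$$
q^{-1/2}\|\hat P-aP\|_F=O_p[\{q/(np)\}^{1/2}+\delta]=o_p(1/\log p).
$$
The left side bounds the errors in both $q^{-1/2}\|\hat P\|_F$ and $q^{-1}\operatorname{tr}\hat P$. Since $|\operatorname{tr}(aP)|/q\ge c_2$, the claim follows. ∎

### C.2 Proof of Proposition 2

Let $D=\hat S-\Sigma_S$. By (7) and Lemma 3, $u^\top Dv=O_p(\lambda)$ for $u,v\in\mathcal U$. Hence $d_i^\top D\gamma_j$, $d_i^\top Dd_j$ and $d_i^\top\Sigma_Sd_j$ are all $o_p(\varepsilon)$. Expanding $\tilde r_{ij}$ with (1) and Lemma 3 gives
$$
\tilde r_{ij}=(r_{ii}r_{jj})^{1/2}(\rho_{ij}+K_{ij})+r_{ii}d_{j,i}+r_{jj}d_{i,j}+o_p(\varepsilon).
$$
Since $d_{i,i}=0$, in particular $\tilde r_{ii}=r_{ii}(1+K_{ii})+o_p(\varepsilon)$.

In the numerator of $\hat\rho_{ij}$ in (2), the terms in $d$ cancel up to $O_p(\lambda)(|d_{i,j}|+|d_{j,i}|)=o_p(\varepsilon)$. By (1), what remains is
$$
(r_{ii}r_{jj})^{1/2}\{\rho_{ij}(1+K_{ii}+K_{jj})-K_{ij}\}+o_p(\varepsilon).
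$$
The denominator is $(r_{ii}r_{jj})^{1/2}\{1+(K_{ii}+K_{jj})/2\}+o_p(\varepsilon)$. Divide, using $K_{ij}=O_p(\lambda)$ and $\lambda^2=o(\varepsilon)$. ∎

### C.3 Proof of Proposition 3

*Step 1: add noise.* Let $\sigma=(\log p)^{-2}$ and $U_j=(1-\sigma^2)^{1/2}V_j+\sigma\xi_j$, where the $\xi_j$ are new independent standard normal variables. The covariance matrix $\Gamma$ of $(U_j)$ has unit diagonal and eigenvalues in $[\sigma^2,C]$. By Lemma 1(ii), $|V_j|+|\xi_j|\le C(\log p)^{1/2}$ outside an event of probability $O(p^{-5})$. In particular,
$$
e_*:=\max_j|W_j-U_j|=o_p\{(\log p)^{-1/2}\}.
$$

*Step 2: compare densities.* Let $U$ consist of $d\in\{1,2\}$ distinct coordinates, with covariance $\Gamma_0$ and density $f$. Put $M(w)=\mathbb E\exp(w^\top U)$. By Lemma 1(i),
$$
M(w)=\exp(w^\top\Gamma_0w/2)\{1+O(N^{-1/5})\}\qquad(w\in\mathbb C^d,\ \|w\|\le2N^{1/10}).\tag{9}
$$
Fix $x$ with $\|x\|\le\log p$, and let $y=\Gamma_0^{-1}x$. Then $\|y\|\le(\log p)^5\le N^{1/10}$ for large $N$. Fourier inversion of the function $v\mapsto e^{y^\top v}f(v)$ at $x$ gives
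$$
e^{y^\top x/2}f(x)=(2\pi)^{-d}\int_{\mathbb R^d}M(y+\mathrm iu)\,e^{-\mathrm iu^\top x-y^\top x/2}\,du.
$$
For $\|u\|\le N^{1/10}$, the integrand equals $e^{-u^\top\Gamma_0u/2}\{1+O(N^{-1/5})\}$ by (9).

For every $u$, the added noise gives $|M(y+\mathrm iu)|\le M(y)e^{-\sigma^2\|u\|^2/2}$. So the integrand and $e^{-u^\top\Gamma_0u/2}$ are both at most $2e^{-\sigma^2\|u\|^2/2}$ in modulus, and their integrals over $\|u\|>N^{1/10}$ are $O(1/N)$.

Finally, $\int e^{-u^\top\Gamma_0u/2}du=(2\pi)^{d/2}(\det\Gamma_0)^{-1/2}\ge1$. Therefore $f(x)$ is the $\mathcal N(0,\Gamma_0)$ density times $1+O(N^{-1/5})$. Both laws put mass $O(p^{-5})$ on $\|x\|>\log p$. Uniformly over Borel sets $B$ and choices of coordinates, we obtain
$$
\mathbb P(U\in B)=\{1+O(N^{-1/5})\}\,\mathbb P\{\mathcal N(0,\Gamma_0)\in B\}+O(p^{-5}).\tag{10}
$$

*Step 3: bound the second moment.* Let $g\sim\mathcal N(0,\Gamma)$. Let $b_r$ be the coefficients of $1\{|\cdot|\ge h\}$ in the orthonormal Hermite basis. This function is even, so $b_r=0$ for odd $r$. Also $\sum_rb_r^2=G(h)$. By Mehler's formula,
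$$
\operatorname{cov}(1\{|g_j|\ge h\},1\{|g_k|\ge h\})=\sum_{r\ge1}b_{2r}^2\Gamma_{jk}^{2r}\le\Gamma_{jk}^2\,G(h).
$$
Put $\mu=mG(h)$. Since $\sum_{j,k}\Gamma_{jk}^2\le Cm$, the number of $j$ with $|g_j|\ge h$ has mean $\mu$ and variance at most $C\mu$.

Let $F(h)=\#\{j:|U_j|\ge h\}$. Summing (10) over single coordinates and pairs gives
$$
\mathbb EF(h)=\{1+O(N^{-1/5})\}\mu+O(p^{-3}),\qquad \mathbb EF(h)^2\le\{1+O(N^{-1/5})\}(\mu^2+C\mu)+O(p^{-1}).
$$
Consequently, for $\mu\ge1$,
$$
\mathbb E\{F(h)/\mu-1\}^2\le C(N^{-1/5}+1/\mu).\tag{11}
$$

*Step 4: make the bound uniform.* Fix $\nu\in(0,1)$. Define $h_k$ by $mG(h_k)=m(1+\nu)^{-k}$ for $k=0,1,\dots$, stopping at the first level that is at most $\mu_0/2$. There are $O(\log p)$ levels, and their reciprocals sum to $O(1/\mu_0)$. By (11) and Chebyshev's inequality,
$$
\mathbb P\Big\{\max_k\Big|\frac{F(h_k)}{mG(h_k)}-1\Big|>\nu\Big\}=O(N^{-1/5}\log p+1/\mu_0)\to0.
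$$
Outside this event, monotonicity places $F(h)/\{mG(h)\}$ in $[(1-\nu)/(1+\nu),(1+\nu)^2]$ whenever $mG(h)\ge\mu_0/2$. As $\nu$ is arbitrary, the ratio tends to one in probability, uniformly over this range.

The number of $j$ with $|W_j|\ge h$ lies between $F(h+e_*)$ and $F\{(h-e_*)_+\}$. If $mG(h)\ge1$, then $h\le2(\log p)^{1/2}$, because $G(h)\le e^{-h^2/2}$. Since $|(\log G)'(h)|\le h+1$, a shift by $e_*$ changes $G(h)$ by a factor $1+o_p(1)$ uniformly. ∎

### C.4 Proof of Theorem 1

Let $V_{ij}=(K^{(2)}_{ij}-K^{(1)}_{ij})/\Theta_{ij}^{1/2}$. By Lemma 1(iii) and (A0), these are quadratic forms of variance one, with matrices of norm $O(N^{-1/2})$.

To bound their correlation matrix, take real numbers $b_{ij}$, $i<j$. Let $B$ be the symmetric matrix with entries $b_{ij}/2$ and zero diagonal. The matrix $\Lambda=(\rho_{ij})$ has norm at most $c_0^2$, so within either sample
$$
\operatorname{var}\Big(\sum_{i<j}b_{ij}K_{ij}\Big)=\frac2N\|\Lambda^{1/2}B\Lambda^{1/2}\|_F^2\le\frac{c_0^4}N\sum_{i<j}b_{ij}^2.
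$$
The variance of a difference is at most twice the sum of the variances. Hence $\operatorname{var}(\sum b_{ij}V_{ij})\le4c_0^4c_3^{-1}\sum b_{ij}^2$, and the correlation matrix of the $V_{ij}$ has bounded norm.

By Propositions 1 and 2 and (A0),
$$
W_{ij}=\Big\{1+o_p\Big(\frac1{\log p}\Big)\Big\}\Big[\frac{\rho^{(1)}_{ij}-\rho^{(2)}_{ij}}{\Theta_{ij}^{1/2}}+V_{ij}+\psi_{ij}\Big]+o_p\{(\log p)^{-1/2}\},\tag{12}
$$
where $|\psi_{ij}|\le C\sqrt N\sum_t|\rho^{(t)}_{ij}|(|K^{(t)}_{ii}|+|K^{(t)}_{jj}|)$. Both $V_{ij}$ and $\psi_{ij}$ are uniformly $O_p\{(\log p)^{1/2}\}$.

*True nulls.* On $\mathcal H_0\setminus A_\tau$ the common value of $\rho_{ij}^{(t)}$ is $O\{(\log p)^{-2}\}$, so $W_{ij}=V_{ij}+o_p\{(\log p)^{-1/2}\}$. Proposition 3 applies to these $\ell_0\{1-o(1)\}$ statistics.

The set $\mathcal H_0\cap A_\tau$ has at most $p^{o(1)}$ elements. By (12) and Lemma 1(iii), the largest $|W_{ij}|$ on it is $o_p\{(\log p)^{1/2}\}$. With probability tending to one, it contributes nothing to $R_0(h)$ for $h\ge(\log p)^{1/2}$. For smaller $h$ we have $\ell_0G(h)\ge p$, so its contribution is negligible. Since $|\mathcal S(\eta)|\to\infty$ and $\ell_0\asymp\ell$,
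$$
\sup_{h\ge0:\ \ell G(h)\ge\alpha|\mathcal S(\eta)|}\Big|\frac{R_0(h)}{\ell_0G(h)}-1\Big|\overset p\longrightarrow0.\tag{13}
$$

*The threshold.* By (12), with probability tending to one, $|W_{ij}|\ge2(\log p)^{1/2}$ on all of $\mathcal S(\eta)$. On this event $R(h)\ge|\mathcal S(\eta)|$ throughout $[0,2(\log p)^{1/2}]$. The set in (4) then contains the right endpoint, where $\ell G\le1/2$.

Approaching $\hat h$ from within that set gives $\ell G(\hat h)\le\alpha R(\hat h)$, since $G$ is continuous and $R$ is nonincreasing. In particular $\hat h>0$, because $\alpha<1$. Approaching $\hat h$ from the left gives the reverse inequality. Thus
$$
\ell G(\hat h)=\alpha R(\hat h)\ge\alpha|\mathcal S(\eta)|,
$$
and (13) yields
$$
\frac{\mathrm{FDP}}{\alpha\ell_0/\ell}=\frac{R_0(\hat h)}{\ell_0G(\hat h)}\overset p\longrightarrow1.
$$
The ratio on the left is always at most $\ell/(\alpha\ell_0)\le C$, so its expectation also tends to one. ∎

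*Remark on centering.* We subtract the pooled row mean, as the proofs of YXL do. Their Section 2.2 subtracts a separate mean at each time point. An orthogonal transformation of the subjects turns those centered data into $n-1$ uncentered samples, to which the same argument applies with $(n-1)q$ in place of $N$. Keeping the normalization $nq$ multiplies (12) by $\{n/(n-1)\}^{1/2}$. This factor is absorbed when $\log p=o(n)$. For fixed $n$ it inflates the null variance and must be removed.
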